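\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\lin}{span}

\title{Deterministic gradient sampling in Banach spaces:\\ termination and optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic gradient sampling approximates the Goldstein subdifferential by subgradients that are found via bisection along line segments. Unlike random sampling, it can be formulated in any Banach space $X$. We determine in which spaces it works and what it costs. A deterministic method that stops at an approximately critical point of every weakly lower semismooth Lipschitz function which is bounded below exists if and only if $X$ is reflexive. Its number of line searches can be bounded uniformly if and only if $X$ is superreflexive. In that case we find the optimal number of line searches up to a constant factor. As the tolerance $\nu$ tends to zero, it grows like $\nu^{-1-q+o(1)}$, where $q$ is the martingale cotype exponent of $X$. Gradient sampling attains this number. The lower bound holds for all deterministic methods, even if each line search reveals values and subgradients on an entire line.
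\end{abstract}

\section{Introduction}

A single subgradient of a nonsmooth function $f$ need not provide a descent direction. A standard remedy is the \emph{Goldstein $\eps$-subdifferential} $\partial_\eps f(x)$ \cite{G1977}, which collects the convex combinations of Clarke subgradients \cite{C1990} at points within distance $\eps$ of $x$. If it has an element of norm at most $\nu$, then $x$ is called \emph{$(\eps,\nu)$-critical}. At every other point, some step of length $\eps$ lowers $f$ by $\eps\nu$. Gradient sampling methods look for such a step with the help of a finite subset of $\partial_\eps f(x)$. This subset is either drawn at random \cite{BLO2005} or built deterministically, by adding one subgradient for each direction that fails to give descent \cite{MY2012,GP2021}. The new subgradient is located by bisection. Gebken \cite{G2024} designed a bisection that terminates for all weakly lower semismooth functions, which completed the convergence theory of the deterministic method in $\R^n$.

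The random method needs the uniform distribution on a ball and at least $n+1$ samples, so it has no direct counterpart in infinite dimensions. The deterministic method only inspects line segments. It has been carried over to Hilbert spaces in \cite{SGMPV2024}; see \cite{MS2019} for a related method. However, many problems in optimal control and the calculus of variations are posed in spaces like $W^{1,p}$, $L^1$, $L^\infty$ or $BV$, and the norm determines what the radius, the tolerance and the Lipschitz constant mean. This raises two questions. In which spaces can critical points be computed deterministically? And can any method do so with fewer line searches than gradient sampling?

In this article we answer both questions for infinite-dimensional Banach spaces $X$. Consider weakly lower semismooth $L$-Lipschitz functions with $f(0)-\inf f\le\Delta$. We show that there are three cases (Theorems \ref{thm:termination} and \ref{thm:main}).
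\begin{enumerate}
\item If $X$ is not reflexive, then no deterministic method always stops at an $(\eps,\nu)$-critical point, even for convex functions.
\item If $X$ is reflexive but not superreflexive, then gradient sampling with respect to a suitable equivalent norm always stops at such a point. No method has a uniform bound on its number of line searches, again even for convex functions.
\item If $X$ is superreflexive, then for small $\nu$ the optimal number of line searches is
\[
\Theta\Big(\frac{\Delta}{\eps\nu}\,r_X\Big(\frac{\nu}{L}\Big)\Big),
\qquad\text{where}\qquad
\theta^{-q_X}\le r_X(\theta)\le\theta^{-q_X-o(1)}\quad(\theta\to0),
\]
and gradient sampling attains it. Here $r_X$ is a geometric rank of the unit ball, and $q_X$ is the infimum of the power types of equivalent uniformly convex norms on $X$.
\end{enumerate}
For example, in $L^p$ and $W^{k,p}$ with $1<p<\infty$, the answer is $\Theta(\Delta L^q\eps^{-1}\nu^{-q-1})$ with $q=\max\{2,p\}$. We count line searches because the number of point evaluations of a deterministic method has no dimension-free bound even in Euclidean space \cite{JKLSZ2023,TS2022}; it is in fact exponential in the dimension \cite{K2026b,DY2026}. The cost of a single line search is a one-dimensional matter, which is analyzed in \cite{KL2022}.

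In Hilbert spaces, the upper bound $O(\Delta L^2\eps^{-1}\nu^{-3})$ is known \cite{ZLJSJ2020,KL2022}. Kornowski \cite{K2026a} recently proved a matching Euclidean lower bound for (possibly randomized) zero-respecting methods with point queries, in the range $\Delta/(\eps\nu)=O(L^2/\nu^2)$. Like his proof, ours concatenates many hard descent steps. For convex minimization, the lower bounds in $\ell_p$ are due to Nemirovski and Yudin \cite{NY1983}, whose resisting oracle we use in Section \ref{sec:termination}. The exponent $q_X$ is known to govern the regret in \emph{online} convex optimization \cite{SST2011}, where the adversary may change the objective in every round. Our main task is to obtain this exponent when all answers must come from one function, in a space of which nothing else is known. We borrow three further ideas. The rank $r_X$ is modeled on Littlestone's mistake bound \cite{L1988}. We compare it with $q_X$ by the sequential chaining argument of \cite{RST2015}. The observation that gradients can be altered near the queries of a deterministic method is from \cite{JKLSZ2023,TS2022}.

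Section \ref{sec:basics} fixes the setting and states the method. Section \ref{sec:termination} characterizes termination. Section \ref{sec:complexity} introduces the rank and proves the matching complexity bounds. Section \ref{sec:examples} applies the results to concrete spaces and to discretizations, and Section \ref{sec:conclusion} lists open questions. An auxiliary piecewise linear function is constructed in Appendix \ref{sec:appendix}.

\section{Computing descent directions in Banach spaces}\label{sec:basics}

Throughout, $X$ is an infinite-dimensional real Banach space with dual $X^*$, and $B$ and $B^*$ are the closed unit balls. The Clarke subdifferential of a Lipschitz function $f:X\to\R$ is
\[
\partial f(x):=\Big\{\xi\in X^*:\ \ip{\xi}{v}\le\limsup_{y\to x,\ s\searrow0}\frac{f(y+sv)-f(y)}{s}\quad\forall v\in X\Big\}.
\]
We let $\partial_\eps f(x)$ be the weak$^*$-closed convex hull of $\bigcup_{y\in x+\eps B}\partial f(y)$. Our method always produces a finite convex combination of norm at most $\nu$, so all results remain true if the closure is omitted. We will use that, by the minimax theorem, every finite nonempty $W\subseteq X^*$ satisfies
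\begin{equation}\label{eq:minimax}
\inf_{u\in B}\max_{\xi\in W}\ip{\xi}{u}=-\min_{\xi\in\conv W}\|\xi\|.
\end{equation}

As in \cite{M1977,G2024}, $f$ is \emph{weakly lower semismooth} if
\begin{equation}\label{eq:wls}
\limsup_{i\to\infty}\ip{\xi_i}{v}\le\liminf_{s\searrow0}\frac{f(x+sv)-f(x)}{s}
\end{equation}
whenever $x,v\in X$, $s_i\searrow0$ and $\xi_i\in\partial f(x+s_iv)$. If $f$ is convex, then $\ip{\xi_i}{v}$ is a subgradient of $s\mapsto f(x+sv)$ at $s_i$, so it converges to the directional derivative. By the sum rule, the same convergence holds for differences of convex Lipschitz functions. These are therefore weakly lower semismooth.

\subsection{Line searches}

Fix $L,\Delta,\eps,\nu>0$. To exclude trivial cases, we always assume that
\begin{equation}\label{eq:standing}
L\ge4\nu\qquad\text{and}\qquad\Delta\ge12\,\eps\nu.
\end{equation}
An \emph{instance} is a weakly lower semismooth $L$-Lipschitz function $f:X\to\R$ with $f(0)-\inf f\le\Delta$, together with an arbitrary selection $\xi_f(x)\in\partial f(x)$. In a \emph{line query}, one names an affine line $\ell\subseteq X$ and receives the restrictions of $f$ and $\xi_f$ to $\ell$. Thus any line search, and in particular any evaluation at a single point, costs one line query.

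A \emph{(deterministic) method} is any rule that maps the answers received so far either to a new line or to an output point. It may depend on $X,L,\Delta,\eps$ and $\nu$. It \emph{solves} an instance if it outputs an $(\eps,\nu)$-critical point after finitely many queries. We write
\[
N_X=N_X(L,\Delta,\eps,\nu)
\]
for the least $N$ such that some method solves every instance with at most $N$ line queries, and $N_X=\infty$ if there is no such $N$.

The only line search that we need is the bisection from \cite{G2024}. Its analysis does not depend on the space. We repeat it for completeness.

\begin{lemma}[\cite{G2024}]\label{lem:bisection}
Let $f$ be weakly lower semismooth, $x,v\in X$, $\tau>0$ and $f(x+\tau v)-f(x)>\alpha\tau$. Then finitely many evaluations on $[x,x+\tau v]$ yield a point $z$ of this segment with $\ip{\xi_f(z)}{v}>\alpha$.
\end{lemma}
\begin{proof}
Choose $\tilde\alpha>\alpha$ such that $h(t):=f(x+tv)-\tilde\alpha t$ satisfies $h(0)<h(\tau)$. Start with $[a_1,b_1]=[0,\tau]$ and test the subgradient at the midpoint $t_j$ of $[a_j,b_j]$. If the test fails, continue with $[t_j,b_j]$ if $h(t_j)<h(b_j)$, and with $[a_j,t_j]$ otherwise. Suppose that all tests fail, and let $\bar t$ be the common point of the intervals. By induction, $h(a_j)<h(b_j)\le h(b_{j+1})$, so $h(a_j)<h(\bar t)$ for all $j$. Hence $a_j<\bar t$, and $a_j$ is a tested midpoint for large $j$. It also follows that the right-hand side of \eqref{eq:wls} at the point $x+\bar tv$ in the direction $-v$ is at most $-\tilde\alpha$. Thus $\liminf_j\ip{\xi_f(x+a_jv)}{v}\ge\tilde\alpha>\alpha$, a contradiction.
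\end{proof}

For convex $f$ one can simply take $z=x+\tau v$.

\subsection{Deterministic gradient sampling}

For a finite set $W$ of sampled subgradients, let
\[
K(W):=\{u\in B:\ip{\xi}{u}\le-\nu\quad\forall\xi\in W\}.
\]
These are the directions that have not yet been ruled out. A \emph{direction rule} assigns a trial direction $y\in2B$ to each nonempty set $K(W)$. The resulting method is Algorithm \ref{algo}.

\begin{algorithm}[ht]
\caption{Deterministic gradient sampling in a Banach space}\label{algo}
\begin{algorithmic}[1]
\Require Radius $\eps$, tolerance $\nu$, a direction rule, initial point $x=0$.
\State Set $W=\emptyset$.
\State If $K(W)=\emptyset$ then output $x$. Otherwise obtain $y$ from the direction rule.
\State If $f(x+\frac\eps2y)\le f(x)-\frac{\eps\nu}{4}$ then replace $x$ by $x+\frac\eps2y$ and go to step 1.
\State Use Lemma \ref{lem:bisection} on $[x,x+\frac\eps2y]$ to find a subgradient $\xi$ with $\ip{\xi}{y}>-\frac\nu2$. Add $\xi$ to $W$ and go to step 2.
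\end{algorithmic}
\end{algorithm}

The \emph{minimal norm rule} for an equivalent norm $|\cdot|$ takes a minimizer $y$ of $|\cdot|$ on $K(W)$, which exists if $X$ is reflexive. For a Hilbert space with its own norm and $W\neq\emptyset$, this gives $y=\nu\tilde v/\|\tilde v\|^2$, where $-\tilde v$ is the shortest vector in $\conv W$. Up to the step length and the decrease test, Algorithm \ref{algo} is then the method of \cite{GP2021,G2024}.

We call one execution of step 3, together with step 4 if it is reached, a \emph{trial}. Each trial costs one line query. Its effect is described by \emph{cuts}: for $\theta>0$, $K\subseteq X$, $y\in X$ and $\xi\in B^*$, let
\[
K[y,\xi]_\theta:=\{u\in K:\ip{\xi}{y-u}\ge\theta\}.
\]
All points of this set have distance at least $\theta$ from $y$.

\begin{lemma}\label{lem:algo}
For every instance and every direction rule,
\begin{enumerate}
\item[(i)] the point $x$ is replaced at most $4\Delta/(\eps\nu)$ times,
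\item[(ii)] any output is $(\eps,\nu)$-critical,
\item[(iii)] in step 4, $K(W\cup\{\xi\})\subseteq K(W)[y,\xi/L]_\theta$ for $\theta=\nu/(2L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each replacement lowers $f$ by at least $\eps\nu/4$.
(ii) We have $W\subseteq\partial_\eps f(x)$ since $\|y\|\le2$. If $K(W)=\emptyset$, then \eqref{eq:minimax} shows that $\conv W$ has an element of norm at most $\nu$.
(iii) We have $\|\xi\|\le L$, and $\ip{\xi}{u}\le-\nu$ implies $\ip{\xi}{y-u}>\nu/2$.
\end{proof}

\subsection{Tools from Banach space geometry}

The space $X$ is \emph{superreflexive} if it has an equivalent uniformly convex norm. Such spaces are reflexive. For $q\ge2$, an equivalent norm $|\cdot|$ is \emph{$q$-uniformly convex} if there is $\gamma>0$ with
\begin{equation}\label{eq:qconvex}
\Big|\frac{x+y}{2}\Big|^q+\gamma\|x-y\|^q\le\frac{|x|^q+|y|^q}{2}\qquad\forall x,y\in X.
\end{equation}
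This is equivalent to its modulus of convexity having power type $q$ \cite{BCL1994}. Let $q_X\in[2,\infty]$ be the infimum of all $q$ for which such a norm exists. By \cite{P1975}, it is also the infimum of all $q$ for which $X$ has martingale cotype $q$. We use the following classical results.
\begin{enumerate}
\item[(F1)] (Troyanski \cite{T1971}) Every reflexive space has an equivalent norm $|\cdot|$ with the \emph{Kadec--Klee property}: if $y_k\to y$ weakly and $|y_k|\to|y|$, then $y_k\to y$ in norm.
\item[(F2)] (James \cite{J1972}, Enflo \cite{E1972}) If $X$ is not superreflexive, then for every $M\in\N$ there are $x_1,\dots,x_M\in B$ and $\xi_1,\dots,\xi_M\in B^*$ with $\ip{\xi_i}{x_m}=0.9$ for $i\le m$ and $\ip{\xi_i}{x_m}=0$ for $i>m$.
\item[(F3)] (Dvoretzky \cite{D1961}) For every $n\in\N$ there are $\xi_1,\dots,\xi_n\in B^*$ with $\|\sum_ia_i\xi_i\|\ge\frac12\|a\|_2$ for all $a\in\R^n$.
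\item[(F4)] (Pisier \cite{P1975}; see also \cite{SST2011}) $X$ is superreflexive if and only if $q_X<\infty$. Moreover, let $\sigma_1,\sigma_2,\dots$ be independent random signs, and call a sequence \emph{predictable} if its $k$-th term is a function of $\sigma_1,\dots,\sigma_{k-1}$. If there are $q\in[2,\infty)$ and $C$ with
\[
\E\Big\|\sum_{k=1}^n\sigma_k\xi_k\Big\|\le Cn^{1-1/q}
\]
for all $n$ and all predictable sequences $(\xi_k)_k$ in $B^*$, then $q_X\le q$.
\end{enumerate}

\section{Termination}\label{sec:termination}

Every trial of Algorithm \ref{algo} is finite by Lemma \ref{lem:bisection}. What can go wrong in infinite dimensions is that no finite set of subgradients suffices. We first show that in some spaces this affects every method.

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item[(i)] If $X$ is not reflexive, then no method solves all convex instances.
\item[(ii)] If $X$ is not superreflexive and $n\in\N$, then no method solves all convex instances with fewer than $n$ line queries.
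\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that subspaces $E_1\subseteq E_2\subseteq\dots$ of $X$ with $\dim E_k\le2k$ are presented one at a time. We claim that one can respond to $E_k$ with some $\eta_k\in B^*$ such that
\begin{equation}\label{eq:respond}
\eta_k|_{E_k}=0\qquad\text{and}\qquad\exists u\in B:\ \ip{\eta_i}{u}>\tfrac13\quad\forall i\le k.
\end{equation}
In case (i) this is possible for all $k$, and in case (ii) for all $k\le n$.

In case (i), Riesz's lemma gives $\Phi\in X^{**}$ with $\|\Phi\|=1$ and $\dist(\Phi,X)>1/2$. The norm of $\Phi$ on the annihilator of $E_k$ equals $\dist(\Phi,E_k)>1/2$. So there is $\eta_k\in B^*$ that vanishes on $E_k$ and has $\Phi(\eta_k)>1/2$. Goldstine's theorem provides $u$.

In case (ii), use (F2) with a large $M$ and let $I_0=\{1,\dots,M\}$. The unit ball of $E_k^*$ can be split into at most $D$ sets of diameter at most $0.1$, where $D$ only depends on $n$. Choose $J\subseteq I_{k-1}$ with $|J|\ge|I_{k-1}|/D$ such that all restrictions $\xi_i|_{E_k}$, $i\in J$, lie in the same set. Put $i=\min J$, $i'=\max J$ and $I_k=J\setminus\{i'\}$. If $M$ is large enough, then $I_n\ne\emptyset$. Let $\zeta\in X^*$ be an extension of $(\xi_i-\xi_{i'})|_{E_k}$ with $\|\zeta\|\le0.1$, and let $\eta_k=(\xi_i-\xi_{i'}-\zeta)/2.1$. Then
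\begin{equation}\label{eq:james}
\ip{\eta_k}{x_m}\ge0.8/2.1>0.38\qquad\forall m\in I_k.
\end{equation}
Since the sets $I_k$ are nested, the claim follows.

Now fix a method and define
\[
f_k(x):=4\nu\max\Big\{-2\eps,\ \max_{i\le k}\Big(\ip{\eta_i}{x}+\frac\eps i\Big)\Big\}.
\]
By \eqref{eq:standing}, each $f_k$ is $L$-Lipschitz with $f_k(0)-\inf f_k\le\Delta$. In case (i), the same holds for $f_\infty:=\sup_kf_k$. Let $E_k$ be the span of the first $k$ queried lines. Answer the $k$-th query with the values of $f_k$ and the gradient of the active piece of smallest index. On $E_k$, every piece with index $i>k$ lies strictly below the $k$-th piece. Hence this answer is also valid for all later $f_i$ and for $f_\infty$.

Suppose that the method outputs $\hat x$ after $k-1$ queries, with $k\le n$ in case (ii). Let $E_k$ be the span of these lines and $\hat x$. On $\hat x+\eps B$ we have $\ip{\eta_k}{x}+\eps/k>-2\eps$, so $\partial_\eps f_k(\hat x)\subseteq4\nu\conv\{\eta_1,\dots,\eta_k\}$. By \eqref{eq:respond}, all elements of this set have norm greater than $\nu$, so the output is wrong for $f_k$. If there is no such output, then the method runs forever on $f_\infty$ in case (i), and it makes at least $n$ queries on $f_n$ in case (ii).
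\end{proof}

Together with a compactness argument, this gives our first main result.

\begin{theorem}\label{thm:termination}
The following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is reflexive.
\item[(b)] For some equivalent norm, Algorithm \ref{algo} with the minimal norm rule solves every instance, using finitely many evaluations of $f$ and $\xi_f$.
\item[(c)] Some method solves every convex instance.
\end{enumerate}
If $X$ is reflexive, then any equivalent norm with the Kadec--Klee property can be used in (b).
\end{theorem}
\begin{proof}
Clearly (b) implies (c), and (c) implies (a) by Lemma \ref{lem:convex}. Let $X$ be reflexive and let $|\cdot|$ be as in (F1). If Algorithm \ref{algo} does not stop, then by Lemmas \ref{lem:bisection} and \ref{lem:algo} it performs infinitely many trials at the same point. These produce nonempty closed convex sets $B=K_1\supseteq K_2\supseteq\dots$ and minimizers $y_k$ of $|\cdot|$ on $K_k$. A subsequence of $(y_k)_k$ converges weakly to some $y\in\bigcap_kK_k$. We have $|y_k|\le|y|$ for all $k$, and the norm is weakly lower semicontinuous. So along the subsequence $|y_k|\to|y|$, and therefore $y_k\to y$ in norm. But $y\in K_{k+1}$ implies $\|y_k-y\|\ge\nu/(2L)$ by Lemma \ref{lem:algo}(iii), a contradiction. Hence the algorithm stops, and its output is correct by Lemma \ref{lem:algo}(ii).
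\end{proof}

\section{The optimal number of line searches}\label{sec:complexity}

\subsection{Derivation of an optimal direction rule}

By Lemma \ref{lem:algo}(iii), a good direction rule should empty the unit ball with few cuts, whichever functionals are returned. We define the \emph{rank} $\rk_\theta(K)$ of a set $K\subseteq X$ as the number of cuts that this takes. Formally,
\begin{align*}
\rk_\theta(K)\le0\quad&:\Longleftrightarrow\quad K=\emptyset,\\
\rk_\theta(K)\le m+1\quad&:\Longleftrightarrow\quad\exists y\in X\ \forall\xi\in B^*:\ \rk_\theta(K[y,\xi]_\theta)\le m,
\end{align*}
and $\rk_\theta(K)$ is the least such bound, or $\infty$ if there is none. By induction, the rank is nondecreasing in $K$, nonincreasing in $\theta$ and invariant under translations, and $\rk_{\lambda\theta}(\lambda K)=\rk_\theta(K)$ for $\lambda>0$. We set
\[
r_X(\theta):=\rk_\theta(B).
\]

If $0<\rk_\theta(K)<\infty$, then there is a point $y$ for which all cuts $K[y,\xi]_\theta$ have smaller rank than $K$. We call it a \emph{center} of $K$. If $K\subseteq B$, then $\|y\|<1+\theta$, since otherwise a norming functional of $y$ would give $K[y,\xi]_\theta=K$. So if $r_X(\theta)<\infty$ for $\theta=\nu/(2L)$, then taking a center of $K(W)$ is a direction rule, the \emph{center rule}. With it, Algorithm \ref{algo} performs at most $r_X(\theta)$ trials at each point. By Lemma \ref{lem:algo} and \eqref{eq:standing},
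\begin{equation}\label{eq:upper}
N_X\le\frac{5\Delta}{\eps\nu}\,r_X\Big(\frac{\nu}{2L}\Big).
\end{equation}

\subsection{Growth of the rank}

The upper estimate for $r_X$ is the usual potential argument for uniformly convex norms.

\begin{lemma}\label{lem:qupper}
Let $|\cdot|\le\|\cdot\|$ be an equivalent norm that satisfies \eqref{eq:qconvex}. Then $r_X(\theta)\le1+(2\gamma\theta^q)^{-1}$. For $\theta=\nu/(2L)$, the same number bounds the trials per point under the minimal norm rule for $|\cdot|$.
\end{lemma}
\begin{proof}
Let $K\subseteq B$ be nonempty, closed and convex, and let $y$ minimize $|\cdot|$ on $K$. Every $u\in K[y,\xi]_\theta$ satisfies $\|u-y\|\ge\theta$ and $|(u+y)/2|\ge|y|$. So \eqref{eq:qconvex} gives $|u|^q\ge|y|^q+2\gamma\theta^q$. Thus each cut at a minimizer raises the minimum of $|\cdot|^q$ by at least $2\gamma\theta^q$ or leaves the empty set. Since $0\le|\cdot|^q\le1$ on $B$, both claims follow.
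\end{proof}

For the converse, we first show that the rank at one scale controls it at all scales.

\begin{lemma}\label{lem:submult}
For all $\theta,\theta'>0$, we have $r_X(\theta\theta')\le r_X(\theta)\,r_X(\theta')$.
\end{lemma}
\begin{proof}
Let $\delta=\theta\theta'$. We start with an observation: if $K$ is convex, $\rk_\delta(A)\le a$, and $\rk_\delta(K')\le b$ for every convex $K'\subseteq K\setminus A$, then $\rk_\delta(K)\le a+b$. For $a=0$ this is clear. For $a\ge1$, take $y$ with $\rk_\delta(A[y,\xi]_\delta)\le a-1$ for all $\xi$. Since $K[y,\xi]_\delta\setminus A[y,\xi]_\delta\subseteq K\setminus A$, induction gives $\rk_\delta(K[y,\xi]_\delta)\le a-1+b$, as required.

We may assume that $a:=r_X(\theta')$ is finite. We show by induction on $m$ that every convex $K$ with $\rk_\theta(K)\le m$ has $\rk_\delta(K)\le ma$. This is clear for $K=\emptyset$. Otherwise, let $y$ be a center of $K$ at scale $\theta$ and let $A=y+\theta B$, so that $\rk_\delta(A)=a$. By the Hahn--Banach theorem, every convex $K'\subseteq K\setminus A$ lies in some cut $K[y,\xi]_\theta$. Hence $\rk_\theta(K')\le m-1$, and so $\rk_\delta(K')\le(m-1)a$. The observation gives $\rk_\delta(K)\le ma$.
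\end{proof}

\begin{lemma}\label{lem:qlower}
For all $\theta\in(0,1)$, we have $r_X(\theta)\ge\theta^{-q_X}$.
\end{lemma}
\begin{proof}
Fix $\theta_*\in(0,1)$ with $r_X(\theta_*)<\infty$ and write $r_X(\theta_*)=\theta_*^{-q}$. We have to show that $q_X\le q$. By Lemma \ref{lem:submult} and monotonicity,
\begin{equation}\label{eq:power}
r_X(\theta)\le r_X(\theta_*)\,\theta^{-q}\qquad\forall\theta\in(0,1].
\end{equation}

\emph{Step 1: $q\ge2$.} Take $\xi_1,\dots,\xi_n$ from (F3) and let $\theta=1/(3\sqrt n)$. By \eqref{eq:minimax}, for each $\sigma\in\{\pm1\}^n$ there is $u_\sigma\in B$ with $\sigma_i\ip{\xi_i}{u_\sigma}\le-\theta$ for all $i$. Suppose that a set contains all $u_\sigma$ with given $\sigma_1,\dots,\sigma_{i-1}$. For any $y$, choose $\sigma_i$ with $\sigma_i\ip{\xi_i}{y}\ge0$. The cut at $y$ by $\sigma_i\xi_i$ keeps all $u_\sigma$ with these $\sigma_1,\dots,\sigma_i$. Hence $r_X(\theta)>n$. Since $n$ is arbitrary, \eqref{eq:power} forces $q\ge2$.

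\emph{Step 2: covering.} Let $\xi_1,\dots,\xi_n$ now be a predictable sequence in $B^*$, and let $\theta\in(0,1]$. We construct a set $\mathcal A_\theta$ of at most $(7n/\theta)^{r_X(\theta)}$ predictable real sequences with the following property: for every $u\in B$ and every outcome $\sigma$, some $a\in\mathcal A_\theta$ satisfies
\begin{equation}\label{eq:cover}
|\ip{\xi_k(\sigma)}{u}-a_k(\sigma)|\le\theta\qquad\forall k\le n.
\end{equation}
Fix a center $y(K)$ of every nonempty $K\subseteq B$, and let $y(\emptyset)=0$. A \emph{record} is a set of at most $r_X(\theta)$ triples $(k,\tau,c)$ with distinct $k\le n$, $\tau\in\{\pm1\}$ and $c\in\theta\mathbb Z\cap[-1,1]$. There are at most $(7n/\theta)^{r_X(\theta)}$ records. Each defines a predictable sequence as follows. Let $K_1=B$. If the record has a triple $(k,\tau,c)$, put $a_k=c$ and $K_{k+1}=K_k[y(K_k),\tau\xi_k]_\theta$. Otherwise put $a_k=\ip{\xi_k}{y(K_k)}$ and $K_{k+1}=K_k$.

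Given $u$ and $\sigma$, go through $k=1,\dots,n$ and add a triple whenever $|\ip{\xi_k}{y(K_k)-u}|\ge\theta$. Choose $\tau$ such that $u\in K_{k+1}$, and choose $c$ within $\theta$ of $\ip{\xi_k}{u}$. Each triple lowers the rank of $K_k$, so we obtain a record. It satisfies \eqref{eq:cover}.

\emph{Step 3: chaining.} Let $\theta_j=2^{-j}$, and let $J\ge0$ be minimal with $\theta_J\le n^{-1/q}$. Given $u$ and $\sigma$, choose $a^j\in\mathcal A_{\theta_j}$ as in \eqref{eq:cover}. For $j=0$ we can use $\mathcal A_{\theta_0}=\{0\}$. Then
\[
\sum_k\sigma_k\ip{\xi_k}{u}\le n\theta_J+\sum_{j=1}^J\sum_k\sigma_k(a^j_k-a^{j-1}_k).
\]
For this outcome, $|a^j_k-a^{j-1}_k|\le3\theta_j$, so truncating these differences to $[-3\theta_j,3\theta_j]$ changes nothing. For each fixed pair in $\mathcal A_{\theta_j}\times\mathcal A_{\theta_{j-1}}$, the truncated inner sum is a martingale with increments bounded by $3\theta_j$. It is therefore sub-Gaussian with variance parameter $9\theta_j^2n$, and the expected maximum over all pairs is at most
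\[
3\theta_j\sqrt{2n\log(|\mathcal A_{\theta_j}||\mathcal A_{\theta_{j-1}}|)}
\le C_1\theta_j^{1-q/2}\sqrt{n\log(2n)}\le C_2\,n^{1-1/q}\sqrt{\log(2n)}.
\]
Here we used \eqref{eq:power}, $q\ge2$ and $\theta_j\ge\frac12n^{-1/q}$. The constants do not depend on $n$, $j$ or $(\xi_k)_k$. Taking the supremum over $u\in B$ and then the expectation gives
\[
\E\Big\|\sum_k\sigma_k\xi_k\Big\|\le C_3\,n^{1-1/q}\log^{3/2}(2n).
\]
So (F4) applies with every exponent larger than $q$, and $q_X\le q$.
\end{proof}

\subsection{Proof of optimality}

It remains to show that no method is substantially better than \eqref{eq:upper}. The cuts in the definition of the rank are unrelated to each other, whereas the answers to a method must come from a single function. Moreover, the method has to pay the full rank for each of about $\Delta/(\eps\nu)$ descent steps. We need three ingredients. The first supplies directions that the method has not yet seen.

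\begin{lemma}\label{lem:fresh}
Let $E\subseteq X$ be a finite-dimensional subspace and let $\Xi\subseteq X^*$ be finite. There are $e\in3B$ and $p\in B^*$ with $\ip{p}{e}=1$, $p|_E=0$ and $\ip{\xi}{e}=0$ for all $\xi\in\Xi$.
\end{lemma}
\begin{proof}
Choose a finite $\Xi'\subseteq B^*$ with $\max_{\xi\in\Xi'}\ip{\xi}{x}\ge\|x\|/2$ for all $x\in E$. Let $e$ be a vector of norm $3$ that is annihilated by $\Xi\cup\Xi'$. For $x\in E$ we get $\|e-x\|\ge\max\{\|x\|/2,\,3-\|x\|\}\ge1$. The Hahn--Banach theorem provides $p$.
\end{proof}

The second ingredient turns a large rank into a finite object. It is a martingale difference sequence in $B^*$ whose convex hull stays away from the origin along every path.

\begin{lemma}\label{lem:tree}
Let $X$ be reflexive, $\theta\in(0,1]$, $T\in\N$ and $r_X(\theta)>T$. Then there is a finite rooted tree with all leaves at depth $T$, a label $\eta\in B^*$ on each node other than the root, and a vector $w\in B$ on each leaf, such that
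\begin{enumerate}
\item[(i)] for each inner node, $0$ lies in the convex hull of the labels of its children,
\item[(ii)] $\ip{\eta}{w}\le-\theta/40$ for each leaf vector $w$ and each label $\eta$ on the path to that leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
We first prove an affine version by induction on $T\ge0$. For every $K\subseteq B$ with $\rk_\theta(K)>T$, there is such a tree with labels $(\zeta,c)\in2B^*\times[-3,3]$ satisfying (i), and with leaf vectors $u\in K$ such that
\begin{equation}\label{eq:affine}
\ip{\zeta}{u}-c\le-\theta/2
\end{equation}
along each path. For $T=0$ this only says that $K\ne\emptyset$. For $T\ge1$, let
\[
K_{\zeta,c}:=\{u\in K:\ip{\zeta}{u}\le c-\theta\},\qquad
A:=\{(\zeta,c)\in B^*\times[-1,2]:\rk_\theta(K_{\zeta,c})>T-1\}.
\]
For every $y\in X$, there is $\zeta\in B^*$ with $\rk_\theta(K[y,\zeta]_\theta)>T-1$. This cut is nonempty, so $\ip{\zeta}{y}\ge-1$. It equals $K_{\zeta,c}$ for $c=\min\{\ip{\zeta}{y},2\}$. Thus
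\begin{equation}\label{eq:everyy}
\forall y\in X\ \exists(\zeta,c)\in A:\quad c\le\ip{\zeta}{y}.
\end{equation}

We claim that $\conv A$ meets the open convex set $O:=\{(\zeta,c):\|\zeta\|<\theta/4,\ c<\theta/4\}$. If not, separation and reflexivity give a nonzero pair $(y,s)\in X\times\R$ with
\[
sc-\ip{\zeta}{y}\ \ge\ \beta:=\sup_{(\zeta',c')\in O}\big(sc'-\ip{\zeta'}{y}\big)\qquad\forall(\zeta,c)\in A.
\]
Since $\beta$ is finite, $s\ge0$ and $\beta=\frac\theta4(s+\|y\|)>0$. As $c\ge-1$ on $A$, it follows that $(s+\beta/2)c>\ip{\zeta}{y}$ on $A$. Then $y/(s+\beta/2)$ violates \eqref{eq:everyy}, which proves the claim.

So some $(\bar\zeta,\bar c)\in O$ is a convex combination of finitely many $(\zeta_i,c_i)\in A$. Give the root one child for each $i$, label it by $(\zeta_i-\bar\zeta,c_i-\bar c)$, and attach to it the tree of depth $T-1$ for $K_{\zeta_i,c_i}$. Every $u\in K_{\zeta_i,c_i}$ satisfies
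\[
\ip{\zeta_i-\bar\zeta}{u}-(c_i-\bar c)\le-\theta+\theta/4+\theta/4,
\]
which completes the induction.

Finally, take the tree for $K=B$. Apply Lemma \ref{lem:fresh} to the span of all leaf vectors $u$ and the set of all functionals $\zeta$. Replace $(\zeta,c)$ by $\eta=(\zeta-cp)/5\in B^*$ and $u$ by $w=(u+e)/4\in B$. This preserves (i), and (ii) follows from \eqref{eq:affine} because $\ip{\eta}{w}=(\ip{\zeta}{u}-c)/20$.
\end{proof}

The third ingredient is a function that leads the method through many coordinates, one after the other, while its Lipschitz constant stays polylogarithmic in their number. For $t\in\R^n$, let $\last(t)$ be the largest index $k$ with $|t_k|\ge9$, and let $\last(t)=0$ if there is none. The proof of the next lemma is given in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:stairs}
Let $m\in\N$ and $n=2^m-1$. There is a continuous piecewise affine function $P:\R^n\to\R$ with finitely many pieces such that
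\begin{enumerate}
\item[(i)] $|P|\le2000\cdot2^m$, and $P$ is $(m+1)^3$-Lipschitz with respect to $\|\cdot\|_\infty$,
\item[(ii)] for every $t$ with $\last(t)<n$, there is an index $i\le\last(t)+1$ such that $P$ increases with slope at least $1/2$ in the $i$-th coordinate throughout the cube $\{t':\|t'-t\|_\infty<3\}$.
\end{enumerate}
\end{lemma}

We now combine these ingredients. The hard function is close to a multiple of $P(p_1(x),\dots,p_n(x))$, where each $p_{j+1}$ vanishes on everything that was queried before it was chosen. Until it is chosen, the method is shown labels of the tree in its place. These labels do not certify criticality, and they vanish in the queried direction.

\begin{lemma}\label{lem:lower}
Let $X$ be reflexive and let $m\ge1$ and $T\ge2$ be integers with
\[
\frac L\nu\ge\max\{400,\,24(m+1)^3\},\qquad\frac{\Delta}{\eps\nu}\ge10^5\cdot2^m,\qquad r_X\Big(\frac{400\nu}{L}\Big)>T.
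\]
Then $N_X>(2^m-1)(T-1)$.
\end{lemma}
\begin{proof}
Replacing $f$ by $f(\eps\,\cdot)/(\eps\nu)$, we may assume that $\eps=\nu=1$. Let $n=2^m-1$ and take $P$ from Lemma \ref{lem:stairs}. Cover $\R^n$ by finitely many closed $n$-dimensional polyhedra, called cells, on which $P$ is affine. Take the tree from Lemma \ref{lem:tree} for $\theta=400/L$, so that $\ip{\eta}{w}\le-10/L$ along its paths.

Fix a method, which we may assume never to repeat a line. We answer up to $n(T-1)$ of its queries. Let $\hat x$ be its output if it has stopped by then, and let $\hat x=0$ otherwise. It suffices to find an instance that is consistent with our answers and for which $\hat x$ is not $(1,1)$-critical.

\emph{Step 1: phases.} We group the queries into phases $j=0,\dots,n-1$ of $T-1$ queries each. If the method stops early, the remaining phases are incomplete or empty. After phase $j$, we use Lemma \ref{lem:fresh} to choose $e_{j+1}\in3B$ and $p_{j+1}\in B^*$ with $\ip{p_{j+1}}{e_{j+1}}=1$ such that
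\begin{itemize}
\item $p_{j+1}$ vanishes on all lines queried so far, on $e_1,\dots,e_j$ and on all leaf vectors,
\item $e_{j+1}$ is annihilated by $p_1,\dots,p_j$ and by all labels.
\end{itemize}
We also require $\ip{p_n}{\hat x}=0$. Note that $\ip{p_k}{e_i}=0$ for $k\ne i$. Define
\[
t(x):=(\ip{p_1}{x},\dots,\ip{p_n}{x}),\qquad g(x):=-12\,P(t(x)).
\]
On a line of phase $j$, the coordinates of $t$ beyond the $j$-th are zero. So $t$ and $g$ are already known on this line when it is queried.

\emph{Step 2: answers.} At the start of each phase, we go to an arbitrary child of the root, with label $\eta'$. Let a line $\ell$ be queried in phase $j$. Orient its direction $v$ such that $\ip{\eta'}{v}\le0$. By Lemma \ref{lem:tree}(i), the current node has a child whose label $\eta''$ satisfies $\ip{\eta''}{v}\ge0$. We move to this child and pick $\eta_\ell\in[\eta',\eta'']$ with $\ip{\eta_\ell}{v}=0$. At the end of the phase we are at a leaf, after completing the path arbitrarily if necessary. Its vector $w_j$ satisfies
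\begin{equation}\label{eq:leaf}
\ip{\eta_\ell}{w_j}\le-10/L\qquad\text{for all lines $\ell$ of phase $j$.}
\end{equation}

Divide $\ell$ into finitely many closed nondegenerate intervals $S$, possibly unbounded, such that each $t(S)$ lies in one cell. For $j\ge1$, we also arrange that $|\ip{p_j}{\cdot}|\ge6$ on all of $S$ or $|\ip{p_j}{\cdot}|\le6$ on all of $S$. Call $S$ \emph{marked} if $j=0$ or if $|\ip{p_j}{\cdot}|\ge6$ on all of $S$. Let $a^S\in\R^n$ be the gradient of $P$ on a cell that contains $t(S)$, and set
\[
\xi_S:=-12\sum_{k\le j}a^S_kp_k+
\begin{cases}
\frac L2\,\eta_\ell&\text{if $S$ is marked},\\
0&\text{otherwise}.
\end{cases}
\]
Since $\|a^S\|_1\le(m+1)^3$, we have $\|\xi_S\|\le L$. Since $\eta_\ell$ and $p_{j+1},\dots,p_n$ vanish on $v$, there is an affine function $b_S:X\to\R$ with gradient $\xi_S$ that agrees with $g$ on $S$. At a point $z\in\ell$, we report the value $g(z)$ and the functional $\xi_S$ for the first interval $S$ created so far that contains $z$.

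\emph{Step 3: the instance.} Let $\mathcal S$ be the finite family of all intervals from all lines. For $S\in\mathcal S$, let $d_S:=\dist(\cdot,S)$ and
\[
\rho_S:=\frac18\max\Big\{0,\ \min\big\{1,\min_{S'\ne S}d_{S'}\big\}-d_S\Big\}.
\]
These functions are $\frac14$-Lipschitz and bounded by $\frac18$. At each point, at most one of them is positive, and $\rho_S(x)>0$ requires $d_S(x)<1$. Define
\[
f:=g+\sum_{S\in\mathcal S}\max\big\{-\rho_S,\ \min\{\rho_S,\ b_S-g\}\big\}.
\]
The class of differences of convex Lipschitz functions contains $g$, $b_S$ and $d_S$. It is closed under linear combinations, maxima and minima, so it contains $f$. In particular, $f$ is weakly lower semismooth. For every $x$,
\begin{equation}\label{eq:selection}
f(x)\in\{g(x)\}\cup\{g(x)\pm\rho_S(x):S\in\mathcal S\}\cup\{b_S(x):S\in\mathcal S,\ d_S(x)<1\}.
\end{equation}
Along any line, two Lipschitz functions have the same derivative almost everywhere on the set where they agree. All functions in \eqref{eq:selection} are $L$-Lipschitz, so $f$ is $L$-Lipschitz. Moreover, $|f|\le24000\cdot2^m+\frac18$, so $f(0)-\inf f\le\Delta$.

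On $S$ we have $b_S=g$ and $\rho_{S'}=0$ for all $S'\neq S$. Hence $f=g$ on all queried lines. All but finitely many $z\in S$ lie in no other interval. For these $z$ we have $\rho_S(z)>0$, so $f=b_S$ near $z$ and $\partial f(z)=\{\xi_S\}$. As the graph of $\partial f$ is closed, $\xi_S\in\partial f(z)$ for all $z\in S$. Thus our answers extend to a selection $\xi_f$, and we have an instance that is consistent with them.

\emph{Step 4: $\hat x$ is not critical.} Let $k_*:=\last(t(\hat x))$. Then $k_*<n$, since $\ip{p_n}{\hat x}=0$. Let $i\le k_*+1$ be the index from Lemma \ref{lem:stairs}(ii) for $t(\hat x)$. Call $S$ \emph{near} if $d_S(\hat x)<3$.

All marked near intervals belong to the same phase. Indeed, $|\ip{p_j}{\cdot}|\ge6$ on a marked interval of phase $j\ge1$, while $p_j$ vanishes on the intervals of earlier phases. So their distance is at least $6$. Let $w$ be the leaf vector of this common phase, or $w=0$ if there is no marked near interval. Put $d:=e_i+w$, so that $\|d\|\le4$.

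Let $U$ be the open ball of radius $2$ around $\hat x$. The vector $t(d)$ is the $i$-th unit vector, and $t(U)$ lies in the cube from Lemma \ref{lem:stairs}(ii). So on $U$, the slope of $g$ along $d$ is at most $-6$, and that of $g\pm\rho_S$ is at most $-5$. Next we show that $\ip{\xi_S}{d}\le-5$ for every near interval $S$. Let $j$ be its phase and $\ell$ its line, and pick $z\in S$ with $\|z-\hat x\|<3$.
\begin{itemize}
\item Suppose that $j\ge i$. The open cube contains $t(z)$, so it meets the interior of the cell chosen for $S$. Hence $a^S_i\ge1/2$. If $S$ is marked, then $w=w_j$ and $\ip{\eta_\ell}{d}=\ip{\eta_\ell}{w_j}<0$. In either case, $\ip{\xi_S}{d}\le-12a^S_i\le-6$.
\item Suppose that $j<i$. For $k>j$ we have $\ip{p_k}{z}=0$, and so $|\ip{p_k}{\hat x}|<3$. Hence $k_*\le j\le i-1\le k_*$, that is, $j=k_*$. So either $j=0$ or $|\ip{p_j}{z}|>9-3=6$. In both cases $S$ is marked, and \eqref{eq:leaf} gives $\ip{\xi_S}{d}=\frac L2\ip{\eta_\ell}{w_j}\le-5$.
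\end{itemize}
For $x\in U$, only near intervals contribute a function $b_S$ to \eqref{eq:selection}. Therefore $f$ has slope at most $-5$ along $d$ throughout $U$. By the definition of the Clarke subdifferential, $\ip{\xi}{d}\le-5$ for all $\xi\in\partial f(y)$ with $y\in U$. This inequality passes to the weak$^*$-closed convex hull. Hence every element of $\partial_1f(\hat x)$ has norm at least $5/4$.
\end{proof}

The hard function is affine near all but finitely many points of the queried lines. So, apart from these points, the reported subgradients are true gradients. We can now prove our second main result.

\begin{theorem}\label{thm:main}
The number $N_X$ is finite if and only if $X$ is superreflexive. Let this be the case, and assume that
\begin{equation}\label{eq:range}
\frac{\Delta}{\eps\nu}\ge2\cdot10^5\qquad\text{and}\qquad\frac L\nu\ge24\log_2^3\Big(\frac{\Delta}{\eps\nu}\Big).
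\end{equation}
Then
\begin{equation}\label{eq:main}
10^{-6}\,\frac{\Delta}{\eps\nu}\,r_X\Big(\frac{400\nu}{L}\Big)\ \le\ N_X\ \le\ 5\,\frac{\Delta}{\eps\nu}\,r_X\Big(\frac{\nu}{2L}\Big).
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] In the range \eqref{eq:range}, $N_X=\Theta\big(\frac{\Delta}{\eps\nu}r_X(\frac\nu L)\big)$ with constants that only depend on $X$. Algorithm \ref{algo} with the center rule attains this order.
\item[(ii)] For all fixed $L$, $\Delta$ and $\eps$,
\[
\lim_{\nu\searrow0}\frac{\log N_X}{\log(1/\nu)}=q_X+1.
\]
\item[(iii)] If $X$ has an equivalent $q_X$-uniformly convex norm, then $N_X=\Theta\big(\Delta L^{q_X}\eps^{-1}\nu^{-q_X-1}\big)$ in the range \eqref{eq:range}. Algorithm \ref{algo} with the minimal norm rule for this norm attains this order.
\end{enumerate}
\end{theorem}
\begin{proof}
If $X$ is not superreflexive, then $N_X=\infty$ by Lemma \ref{lem:convex}(ii). Otherwise, $r_X$ is finite by (F4) and Lemma \ref{lem:qupper}, and \eqref{eq:upper} gives both the finiteness of $N_X$ and the upper bound in \eqref{eq:main}.

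For the lower bound, let
\[
m:=\Big\lfloor\log_2\frac{\Delta}{10^5\eps\nu}\Big\rfloor\ge1,\qquad r:=r_X\Big(\frac{400\nu}{L}\Big).
\]
By \eqref{eq:range}, we have $L/\nu\ge24(m+1)^3$ and $L/\nu\ge800$. Lemma \ref{lem:qlower} gives $r\ge4$. So Lemma \ref{lem:lower} applies with $T=r-1$ and yields
\[
N_X>(2^m-1)(r-2)\ge\frac{\Delta}{4\cdot10^5\,\eps\nu}\cdot\frac r2.
\]
This proves \eqref{eq:main}.

By Lemma \ref{lem:submult}, $r_X(\frac{\nu}{2L})\le r_X(\frac1{800})\,r_X(\frac{400\nu}{L})$, and $r_X(\frac\nu L)$ lies between the two ranks in \eqref{eq:main}. This gives (i). By Lemmas \ref{lem:qupper} and \ref{lem:qlower}, $\theta^{-q_X}\le r_X(\theta)\le C_q\theta^{-q}$ on $(0,1)$ for every $q$ for which $X$ has an equivalent $q$-uniformly convex norm. Since \eqref{eq:range} holds for all small $\nu$, this gives (ii). For $q=q_X$ it gives (iii), where the claim on the minimal norm rule follows from Lemmas \ref{lem:algo} and \ref{lem:qupper}.
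\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\Omega\subseteq\R^d$ be nonempty, open and bounded.
\begin{enumerate}
\item[(a)] For $1<p<\infty$, the spaces $\ell_p$, $L^p(\Omega)$ and $W^{k,p}(\Omega)$ are $q$-uniformly convex with $q=\max\{2,p\}$ \cite{BCL1994}. They contain $\ell_p$, which has no equivalent norm of smaller power type. So in the range \eqref{eq:range},
\[
N_X=\Theta\Big(\frac{\Delta L^2}{\eps\nu^3}\Big)\quad\text{for }p\le2,\qquad
N_X=\Theta\Big(\frac{\Delta L^p}{\eps\nu^{p+1}}\Big)\quad\text{for }p\ge2.
\]
The minimal norm rule for the usual norm is optimal up to a constant factor.
\item[(b)] The spaces $L^1(\Omega)$, $L^\infty(\Omega)$, $C(\overline\Omega)$ and $BV(\Omega)$ are not reflexive. In these spaces, no deterministic method solves all convex instances.
\item[(c)] The $\ell_2$-sum of the spaces $\ell_\infty^n$, $n\in\N$, is reflexive but not superreflexive. There, every instance can be solved, but $N_X=\infty$.
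\end{enumerate}
\end{example}

\begin{example}
The choice of the norm in Theorem \ref{thm:termination} matters. Let $X=\R\times\ell_2$ with $\|(s,z)\|=\max\{|s|,\|z\|_2\}$, let $\nu\le1/2$ and let
\[
f(s,z)=\max\Big\{-1,\ s+\sup_kz_k\Big\},\qquad\xi_f(0)=(1,0).
\]
Denote the unit vectors of $\ell_2$ by $u_k$. For $W=\{(1,0),(1,u_1),\dots,(1,u_{k-1})\}$, the vector $y=\nu(-1,u_k)$ has minimal norm in $K(W)$. The function $f$ vanishes on the ray through $y$, and the bisection returns $(1,u_k)$. So the minimal norm rule for $\|\cdot\|$ can stay at $x=0$ forever, although $X$ is isomorphic to a Hilbert space.
\end{example}

\begin{example}
The results also describe when discretizations can be solved at a cost that does not depend on the mesh. Let $X_1\subseteq X_2\subseteq\dots$ be finite-dimensional subspaces whose union is dense in $X$, and define $N_{X_h}$ in the same way as $N_X$. Then
\[
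\sup_hN_{X_h}<\infty\quad\Longleftrightarrow\quad X\text{ is superreflexive}.
\]
Indeed, \eqref{eq:qconvex} passes to subspaces, and the proofs of Lemmas \ref{lem:algo} and \ref{lem:qupper} do not use the dimension. Conversely, let $X$ not be superreflexive, fix $n$, and take $x_1,\dots,x_M$ from the proof of Lemma \ref{lem:convex}(ii). For large $h$, each $x_m$ is within $0.01$ of a point of $B\cap X_h$. By \eqref{eq:james}, the vector $u$ in \eqref{eq:respond} can then be taken in $X_h$. Restricting the functions $f_k$ to $X_h$ gives $N_{X_h}\ge n$.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}

We have shown that gradient sampling with the bisection of \cite{G2024} terminates in every Banach space in which any deterministic method with line queries does, namely in the reflexive spaces. A uniform bound on the number of line searches exists exactly in the superreflexive spaces. There, with a suitable direction rule, gradient sampling is optimal up to a constant factor, and the exponent of its complexity is determined by martingale cotype.

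Several questions remain. Our lower bounds concern deterministic methods, and we do not know whether randomization can lower the exponent $q_X+1$ in some spaces. The functions in Lemma \ref{lem:lower} are nonconvex, so the sharp exponent for convex functions in a general space is not determined here. Condition \eqref{eq:range} leaves out radii that are exponentially small in $(L/\nu)^{1/3}$. Finally, the center rule is not constructive. The minimal norm rule comes arbitrarily close to the optimal exponent, but an explicit rule that is optimal up to constants in every superreflexive space would be of interest.

\appendix
\section{Proof of Lemma \ref{lem:stairs}}\label{sec:appendix}

Let $n_m=2^m-1$ and $\mu_m=2(m+1)^3$. Define
\[
H_0=0,\qquad H_m=2H_{m-1}+18\mu_m,\qquad\gamma_m=\prod_{k=1}^m\Big(1-\frac1{(k+1)^2}\Big)=\frac{m+2}{2(m+1)}.
\]
Then $\gamma_m>1/2$ and $H_m\le36\cdot2^m\sum_{k\ge1}(k+1)^32^{-k}=1836\cdot2^m$. By induction on $m\ge0$, we construct continuous piecewise affine functions $P_m:\R^{n_m}\to\R$ with $P_m(0)=0$ and $|P_m|\le H_m$ that are $(m+1)^3$-Lipschitz with respect to $\|\cdot\|_\infty$ and satisfy (ii) with slope $\gamma_m$. For $m=0$, take $P_0=0$ on $\R^0$. Then (ii) is vacuous.

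Let $m\ge1$, and abbreviate
\[
n'=n_{m-1},\qquad\mu=\mu_m,\qquad\lambda=(m+1)^2,\qquad\alpha=H_{m-1}+12\mu,\qquad\beta=\alpha+6\mu.
\]
Let $\varphi:\R\to\R$ be the odd continuous function with slope $1$ on $[0,\alpha]$, slope $1/\lambda$ on $[\alpha,\beta]$ and slope $0$ on $[\beta,\infty)$. For $t=(a,s,b)\in\R^{n'}\times\R\times\R^{n'}$, put
\[
z(t):=P_{m-1}(a)+\lambda s-P_{m-1}(b),\qquad P_m(t):=P_{m-1}(b)+\varphi(z(t)).
\]
Then $P_m(0)=0$ and $|P_m|\le H_{m-1}+\beta=H_m$. The partial derivatives of the map $(\pi,\pi')\mapsto\pi'+\varphi(\pi-\pi')$ are nonnegative and add up to $1$ almost everywhere. So this map is $1$-Lipschitz for the maximum norm, and $P_m$ has Lipschitz constant at most $m^3+\lambda\le(m+1)^3$. The function $z$ is $\mu$-Lipschitz, and
\begin{equation}\label{eq:smallz}
\last(t)\le n'\quad\Longrightarrow\quad|z(t)|\le H_{m-1}+9\lambda+9m^3\le\alpha-3\mu.
\end{equation}

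To verify (ii), let $\last(t)<n_m=2n'+1$, and let $Q$ be the open cube of radius $3$ around $t$. On $Q$, the function $z$ differs from $z(t)$ by less than $3\mu$. There are three cases.

\emph{Case 1: $\last(t)<n'$.} By \eqref{eq:smallz}, $|z|\le\alpha$ on $Q$. So $P_m(a',s',b')=P_{m-1}(a')+\lambda s'$ on $Q$. Since $\last(a)=\last(t)<n'$, the index that the induction hypothesis provides for $a$ works, with slope $\gamma_{m-1}\ge\gamma_m$.

\emph{Case 2: $\last(t)\ge n'$ and $|z(t)|\le\alpha+3\mu$.} Then $|z|\le\beta$ on $Q$, where $\varphi$ has slope at least $1/\lambda$. So $P_m$ has slope at least $1$ in the coordinate $s$. Its index is $i=n'+1\le\last(t)+1$.

\emph{Case 3: $|z(t)|>\alpha+3\mu$.} By \eqref{eq:smallz}, $\last(t)\ge n'+1$. Hence $\last(t)=n'+1+\last(b)$, and so $\last(b)<n'$. The induction hypothesis provides an index $k\le\last(b)+1$ for $b$. On $Q$ we have $|z|>\alpha$, where $\varphi$ has slope at most $1/\lambda$. So $P_m$ has slope at least $(1-1/\lambda)\gamma_{m-1}=\gamma_m$ in the coordinate $b_k$. Its index is $i=n'+1+k\le\last(t)+1$.

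This completes the induction, and $P=P_m$ has the required properties. \qed

\end{document}
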